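# ZERO-BUDGET CONFORMAL CLASSIFICATION: INADMISSIBILITY OF RANDOMIZED SCORES AND ORDER-$K$ REPAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooled cost projection adapts a conformal classifier while letting its expected size grow by at most $B$ labels. At $B=0$ it changes nothing. We ask whether any rule can save labels when no growth is allowed under any distribution. For i.i.d. data the answer is yes: randomized APS, RAPS, SAPS, and their energy-weighted versions are inadmissible for expected size. A correction built from three calibration rows leaves coverage unchanged and lowers expected size by the mean of a square. The saving can be of the order of the number $K$ of classes. For a perfectly calibrated model, we reduce the limiting APS size from about $K/9$ labels to at most one. The rule that does so is no larger than APS on average, for every distribution and calibration size. An entropy barrier identifies labels that no zero-budget rule can remove, and shows that one of our bounds is attained.

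## 1 INTRODUCTION

The scores APS, RAPS, and SAPS give prediction sets with exact marginal coverage (Romano et al., 2020; Angelopoulos et al., 2021; Huang et al., 2024). Side information such as energy can shrink these sets (Akhavan Attar et al., 2026), but it can also inflate them. Anonymous (2027) controls the inflation with pooled cost projection (PCP), whose sets satisfy $\mathbb E|C_B|\le\mathbb E|C_0|+B$ relative to a separately calibrated base $C_0$. When candidate scores are distinct, that paper also proves $\mathbb E|C_B|\ge\mathbb E|C_0|-B$. Thus PCP saves no more labels than it risks. Can a conformal classifier save labels while risking none?

**Why zero looks impossible.** When labels are uniform, expected size equals $K$ times coverage, so all rules with equal coverage tie. It follows that any gain under one exchangeable law forces a loss under another. Independence leaves an opening, because the size difference is then a polynomial in the data distribution. Such a polynomial can vanish at uniform labels without ever becoming positive.

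**The three-row correction.** We construct a rule whose size difference is minus a square. Two calibration rows estimate which of two groups of labels supplies more coverage per label. A third row moves coverage between the groups without changing its total. The remaining task is to keep inclusion probabilities in $[0,1]$, and the base's own randomization leaves room for this.

**Results at zero budget.** Randomization at the query affects at most one label. Randomization in the calibration scores also moves the threshold, and with exponentially small probability it moves the threshold across many labels. We show that this small probability can suffice to remove those labels on typical data.

**Our contributions.**

- We dominate randomized conformal classifiers at equal coverage with an explicit finite-sample rule.
- We construct one zero-budget rule that allocates boundary labels optimally in the limit. It also matches fixed-randomization sets having a coverage margin, up to a constant independent of $K$.
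- We prove an entropy barrier for all zero-budget rules, and give constructions with order-$K$ repair and with matching bounds.

## 2 RELATED WORK

**Optimality and admissibility.** Thresholding the true posterior minimizes population size (Sadinle et al., 2019). Hoff (2023) finds the Bayes-optimal conformal rule for a prior, and Tibshirani et al. (2026) find the optimal exchangeably valid rule for a given law. Suboptimality at one law does not imply that a rule can be improved at all laws simultaneously. The closest domination result is due to Vovk (2025), who improves every nontrivial inductive conformal predictor under i.i.d. sampling. Those sets are subsets of the conformal sets, so under a positive posterior each saving lowers attained coverage. We hold attained coverage fixed and obtain savings that persist as the calibration size grows.

**Selection and randomization.** Score selection seeks small sets within a library (Yang & Kuchibhotla, 2025; Liang et al., 2026). Min et al. (2026) show that mixing in degenerate sets can lower average size under conditions on the law. Boman (2026) reports that small fixed values of the APS randomizer can improve its performance. Our requirement is that the comparison with the base hold for every law. The question and the near-constant-weight construction come from Anonymous (2027).

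**Proof ideas.** Domination by pooling information across coordinates goes back to Stein (1956). Unbiased estimates of squares are a classical route to unbiased tests (Lehmann, 1951; McCormack, 2025). Our exponential taper resembles smooth sensitivity (Nissim et al., 2007). Our lower bound uses a standard change of measure, and its threshold is the list form of Fano's inequality, which Correia et al. (2024) connect to conformal size.

## 3 METHOD

### 3.1 Problem setup

Inputs lie in a standard Borel space, there are $K\ge2$ labels, and $z=(x,y)$ denotes a candidate. We study scores

$$S(z,U)=\ell(z)+U\lambda(z),\qquad \lambda>0,\quad U\sim\mathrm{Unif}(0,1),$$

for which the $K$ open intervals $(\ell,\ell+\lambda)$ of each input are disjoint. This covers APS, RAPS, and SAPS with positive softmax probabilities, at any temperature and with any positive input weight. Put $u_s(z)=\Pr\{S(z,U)\le s\}$.

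Fix $\alpha\in(0,1)$ and assume $k=\lceil(n+1)(1-\alpha)\rceil\le n$. Given calibration rows $D=(Z_1,\dots,Z_n)$, the base threshold $q$ is the $k$th smallest of the scores $S(Z_i,U_i)$, with independent $U_i$. The base includes $z$ with probability

$$\pi(D;z)=\mathbb E_U\,u_q(z).$$

Its coverage is exactly $k/(n+1)$ under exchangeability. A general *rule* is a measurable inclusion probability $\varphi(D;z)\in[0,1]$.

For a function $f$ of candidates, write $\bar f(x,y)=\sum_{y'}f(x,y')$. For a law $P$, write $\mu(f)=Pf$ for its mean and $\nu(f)=P\bar f$. Under i.i.d. sampling, $\varphi$ has coverage $\mathbb E\mu(\varphi)$ and expected size $\mathbb E\nu(\varphi)$, where $\mathbb E$ averages over $D$. We call $\varphi$ a **zero-budget rule** if

$$\mathbb E\mu(\varphi)\ge \frac{k}{n+1}\quad\text{and}\quad \mathbb E\nu(\varphi)\le\mathbb E\nu(\pi)\qquad\text{for every }P. \tag{1}$$

### 3.2 Why stronger constraints allow no gain

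PCP controls added labels, and does so under exchangeability. Neither strengthening of (1) is useful at zero budget. If no labels are added and the posterior is positive, any removal lowers coverage. Exchangeability is also too much to require.

**Proposition 1 (No gain under exchangeability).** *Suppose a rule has coverage at least $k/(n+1)$ and expected size at most that of the base under every exchangeable law. Then the two expected sizes agree under every such law.*

Appendix A gives the proof.

### 3.3 The three-row correction

For functions $g,h$ with values in $[0,1]$ and a law $Q$, define

$$\theta(Q)=Qg\cdot Q\bar h-Q\bar g\cdot Qh .$$

Positive $\theta$ means that $g$ supplies more coverage per label than $h$. For distinct calibration indices $i,j,l$, put

$$e_{ij}=g(Z_i)\bar h(Z_j)-\bar g(Z_i)h(Z_j),\qquad \kappa_{ijl}(z)=e_{ij}\,\{h(Z_l)g(z)-g(Z_l)h(z)\}. \tag{2}$$

**Lemma 2 (Square identity).** *Let $g,h$ and a bounded weight $W\ge0$ be chosen from independent randomness and the calibration rows outside $\{i,j,l\}$. Adding $W\kappa_{ijl}$ to the inclusion probabilities leaves coverage unchanged under exchangeability. Under i.i.d. sampling,*

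$$\mathbb E\nu(W\kappa_{ijl})=-\mathbb E\big[W\theta(P)^2\big].$$

*Proof.* Exchanging $Z_l$ with the query row reverses the sign of the correction at the query's true label, so its mean is zero. For size, condition on the variables that determine $g,h,W$. The factors $e_{ij}$ and $h(Z_l)\nu(g)-g(Z_l)\nu(h)$ are then independent, with means $\theta(P)$ and $-\theta(P)$. ∎

**An explicit rule.** Let $\tau(z)\in[0,1]$ be any fixed signal, such as a squashed energy. Let $q^-$ and $q^+$ be the $(k-3)$th and $k$th smallest scores among rows $4,\dots,n$. Define

$$\sigma=\min\{u_{q^-},\,1-u_{q^+}\},\qquad g=\sigma\tau,\qquad h=\sigma(1-\tau).$$

**Theorem 3 (Finite-sample inadmissibility).** *Suppose $4\le k\le n-3$. Then $u_q+8\kappa_{123}$ takes values in $[0,1]$. The rule with these inclusion probabilities has coverage exactly $k/(n+1)$ under exchangeability. For every $P$, its expected size is*

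$$\mathbb E\nu(\pi)-8\,\mathbb E\,\theta(P)^2 .$$

*If two candidates have overlapping score intervals and different values of $\tau$, the saving is positive for some $P$.*

The top-label interval starts at zero for APS, SAPS, and RAPS with an unpenalized top rank. Input weighting preserves this. Hence all these rules are inadmissible whenever there are at least two possible inputs.

### 3.4 Gains through threshold movement

Theorem 3 changes one inclusion probability per input, and its saving may be small. We now ask how much can be saved as $n\to\infty$.

Call $P$ *regular* if some $t$ satisfies $\mu(u_t)=1-\alpha$ and $\mu(u_t(1-u_t))>0$. The second condition says that the true label is sometimes a *boundary label*, meaning $0<u_t<1$. The score distribution function $F(s)=\mu(u_s)$ then crosses $1-\alpha$ strictly at $t$. Consequently $q\to t$ in probability, and the base size tends to $\nu(u_t)$.

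**Two benchmarks.** The first is the best reallocation of boundary labels,

$$V(P)=\inf\big\{\nu(f):\ 0\le f\le1,\ \ \mu(f)=1-\alpha,\ \ f=u_t\text{ wherever }u_t\in\{0,1\}\big\}.$$

The second fixes the randomizer at $\omega\in(0,1)$ and lowers the threshold to $s<t$. This gives the *core* $L=\{z:S(z,\omega)\le s\}$. Suppose the core has coverage margin $\gamma=\mu(\mathbf 1_L)-(1-\alpha)>0$. Define

$$g_0=(1-u_t)\mathbf 1_L,\qquad p=\frac{\mu(g_0)}{\nu(g_0)},\qquad r_0=\frac1{p\,\omega^2}\exp\Big\{\frac{\log(1/\omega)}{\omega^2\gamma}\Big\}. \tag{3}$$

Appendix B.4 shows that $p\ge\gamma$, so $r_0$ is bounded in terms of $\omega$ and $\gamma$ alone. Let $M(x)=\sum_{y:(x,y)\notin L}u_t(x,y)$ count the base labels outside the core.

**Theorem 4 (Gains at zero budget).** *For each score and $\alpha$, there is one sequence of zero-budget rules $\varphi_n$, with coverage exactly $k/(n+1)$ under exchangeability, such that the following hold for every regular $P$.*

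*(a)* $\ \limsup_n\mathbb E\nu(\varphi_n)\le V(P)$.

*(b) For every core with rational $\omega,s$ and positive margin,*

$$\limsup_n\mathbb E\nu(\varphi_n)\ \le\ \nu(\mathbf 1_L)+\mathbb E\big[M(X)\mathbf 1\{M(X)\le r_0\}\big]\ \le\ \nu(\mathbf 1_L)+r_0 .$$

Part (a) already attains the population optimum for binary APS with an exact posterior and Bayes error above $\alpha$. There $t=1-\alpha$, and the optimum includes every top label together with some second labels of probability above $\alpha$. It therefore differs from APS only on boundary labels. Part (b) matters when many labels are packed just below the threshold.

**Why the gain can exceed one label.** We average (2) over triples and weight each term by a taper computed from the other rows. On typical data, the average adds core labels and removes the surplus. On atypical data it must sometimes act in reverse, which is what makes its mean a square. If the surplus is large, the taper can decay exponentially before the direction reverses. The reverse move is then smaller than the probability that the calibration randomizers push $q$ below $s$. All inclusion probabilities therefore stay in $[0,1]$. Appendix B gives the proof.

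### 3.5 An entropy barrier

Let $\mathrm{kl}$ denote binary relative entropy, with natural logarithms.

**Theorem 5 (Labels that cannot be removed).** *Fix $P$ and $s$ such that $\mathcal A=\{z:u_s(z)=1\}$ contains a label of almost every input. Put $m=\nu(u_s)$, and suppose*

$$m<(1-\alpha)K,\qquad \log K-H(Y\mid X)<\mathrm{kl}(1-\alpha\,\|\,m/K). \tag{4}$$

*Then every sequence of zero-budget rules satisfies $\mathbb E\nu\big((1-\varphi_n)\mathbf 1_{\mathcal A}\big)\to0$.*

The second inequality in (4) says that the conditional entropy exceeds Fano's bound for lists of size $m$ and error $\alpha$. The labels in $\mathcal A$ must then be retained even if they never occur, and even by a rule designed for $P$. Appendix C gives the proof.

## 4 CONSTRUCTIONS

**Table 1: Limiting expected sizes at $K=100$.** The oracle is the smallest population rule with coverage $1-\alpha$. Base and oracle entries are rounded.

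| Construction | $\alpha$ | Base | Theorem 4 | Oracle |
|---|---|---|---|---|
| Calibrated APS | .01 | 11.99 | $\le1$ | 0.995 |
| Near-constant weights | .05 | 54.46 | $\le1.54$ | 1.50 |
| High entropy | .01 | 99.20 | 99.15 (optimal) | 59.40 |

### 4.1 Order-$K$ repair of calibrated APS

Give two input groups masses $2/3$ and $1/3$, top-label probabilities $.9997$ and $.985$, and flat tails. Let the softmax be exact and take $\alpha=.01$. The true APS score is uniform, so $t=.99$ and the base size tends to

$$\frac23\cdot\frac{.99}{.9997}+\frac13+\frac{K-1}{9}.$$

With $\omega=s=.985$, the core consists of the top labels. Here $\gamma=.0048$ and $p=.9997$, so $r_0<27$. The surplus $M$ is zero on the first group and $(K-1)/3$ on the second. For every $K\ge100$, Theorem 4(b) gives limiting size at most one.

### 4.2 Repair under near-constant energy weights

Anonymous (2027) studies a constant posterior with leading entries $.9$ and $.0999$, tail mass $10^{-4}$, and $K=100$. APS is computed at temperature $.2$. One input group has weight $1.01$, and the other has weight one. We keep these values, change the weighted group's mass to $.46$ and $\alpha$ to $.05$, and take the weighted rule as the base.

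The weighted group's top-label interval ends at $1.00998\ldots$. We have $F(1)<.94992$, while $F$ equals $.954$ at that endpoint. Thus $t$ lies between them, and the base size tends to $54+.46(.41/.414)\approx54.46$.

Take $\omega=.99$. Choose a rational $s<1$ so that the core contains two labels on the unweighted group and one on the weighted group. Then $\gamma=.003946$, $p=.9$, $r_0<16$, and $M\in\{0,98\}$. Theorem 4(b) gives limiting size at most $1.54$.

### 4.3 Matching bounds

Let the softmax be uniform on 100 labels, with ties broken by label index, and take $\alpha=.01$. On a group of mass $3/4$, the true label is uniform on $\{41,\dots,100\}$. On the other group it is uniform on $\{40,\dots,99\}$.

In the limit, APS includes the first 99 labels and includes label 100 with probability $.2$. Removing label 100 from the second group gives $V(P)=99.15$.

Condition (4) holds at $s=.4$, because $\log(5/3)<.52$ and $\mathrm{kl}(.99\|.4)>.85$. Every zero-budget sequence therefore retains $39.75$ impossible labels per input in the limit. Coverage requires another $.99\times60=59.4$ possible labels. The best zero-budget limit is exactly $99.15$, and Theorem 4(a) attains it.

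## 5 CONCLUSION

Under i.i.d. sampling, randomized conformal classifiers can be improved with no allowance for growth in expected size and no loss of coverage. The saving can reach order $K$, even for an exact model. At high conditional entropy, some useless labels remain beyond the reach of every such rule.

## REPRODUCIBILITY STATEMENT

All numbers follow from the stated formulas; no experiments were run. The appendices contain the remaining proofs.

---

**Guide to the supplementary material.** Appendix A proves Proposition 1 and Theorem 3. Appendices B and C prove Theorems 4 and 5. Appendix D records what the results leave open.

## A PROOFS OF THE FINITE-SAMPLE RESULTS

**Proof of Proposition 1.** For a sequence $\mathbf z$ of $n+1$ labeled rows, let $Q_{\mathbf z}$ be the law of a uniformly random permutation of $\mathbf z$. Let $d(\mathbf z)\le0$ be the rule's expected size minus the base's under $Q_{\mathbf z}$.

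Fix the inputs and average $Q_{\mathbf z}$ over all $K^{n+1}$ labelings. Under this average, the query label is uniform and independent of everything the rule sees. Expected size therefore equals $K$ times coverage for both rules, so the average of $d$ is nonnegative. Hence $d$ vanishes identically. Every exchangeable law is a mixture of the laws $Q_{\mathbf z}$. ∎

**Proof of Theorem 3.** Since only three rows are deleted, $q^-\le q\le q^+$. Hence

$$\sigma\le\min\{u_q,1-u_q\}\le\tfrac12 .$$

If $\sigma(z)>0$, the open score interval of $z$ contains $q$. This happens for at most one label per input, so $g,h,\bar g,\bar h\le1/2$. Both terms of $e_{12}$ lie in $[0,1/4]$, and both terms in the braces of (2) lie in $[0,\sigma(z)/2]$. Thus $|8\kappa_{123}|\le\sigma$, and the corrected probabilities lie in $[0,1]$. Lemma 2 gives the coverage and size statements.

For strictness, let $z=(x,y)$ and $z'=(x',y')$ be the two candidates. Overlap forces $x\ne x'$. Give these inputs equal mass, with $P(y\mid x)=1$ and $P(y'\mid x')=1/2$. With positive probability, all scores of rows $4,\dots,n$ lie in the overlap. On that event, $z$ and $z'$ are exactly the candidates of these inputs with $\sigma>0$. Expanding $\theta$ gives

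$$\theta(P)=\tfrac18\,\sigma(z)\sigma(z')\{\tau(z)-\tau(z')\}\ne0.\qquad∎$$

## B PROOF OF THE ZERO-BUDGET GAINS

### B.1 Designs and selection

**Pairs.** Let $\mathcal F$ be the rational-valued simple functions into $[0,1]$ over a countable generating algebra of the candidate space. For every finite measure, $\mathcal F$ is $L^1$-dense in the $[0,1]$-valued functions. We use two countable families of pairs $(g,h)$. All numerical parameters are rational, and $t_-<t_+$.

- A *boundary pair* has $\xi>0$, $\tilde g,\tilde h\in\mathcal F$, $E=\{u_{t_-}\ge\xi,\ u_{t_+}\le1-\xi\}$, and
$$g=\tilde g\,(1-u_{t_+})\mathbf 1_E,\qquad h=\tilde h\,u_{t_-}\mathbf 1_E .$$
- A *core pair* has $\omega\in(0,1)$, $s<t_-$, $r>0$, $L=\{u_s\ge\omega\}$, $h_1=u_{t_-}\mathbf 1_{L^c}$, and
$$g=(1-u_{t_+})\mathbf 1_L,\qquad h=h_1\mathbf 1\{\bar h_1>r\}.$$

The set $L$ agrees with the core of Section 3.4. Every pair satisfies $g\le1-u_{t_+}$ and $h\le u_{t_-}$. A core pair also satisfies

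$$\bar h\ge rh,\qquad g\le\bar g\le1-\omega. \tag{5}$$

For the last inequality, $g(z)>0$ implies $\omega\le u_{t_+}(z)<1$, which holds for at most one label per input.

Attach to each pair the feature vector $f=(u_{t_-},u_{t_+},g,h,\bar g/K,\bar h/K)$. For a core pair, append $\mathbf 1_L$, $g/(1-\omega)$, and $\bar g/(1-\omega)$. Every feature takes values in $[0,1]$.

**Designs.** A design consists of a pair, a rational vector $c$, and positive rationals $A,\beta,\zeta,\eta$ with $\eta\ge3\zeta$. Define the taper $W_n$ by

$$\Phi(0)=0,\qquad \Phi'(d)=\beta\min\{1,(d-\zeta)_+/\zeta\},\qquad W_n(d)=e^{-n\Phi(d)}\mathbf 1\{d\le\eta\}.$$

Then $W_n=1$ on $[0,\zeta]$, and

$$0\le\Phi'\le\beta,\qquad (\Phi')^2\le2\beta\Phi/\zeta,\qquad \Phi(d)\ge\beta(d-3\zeta/2). \tag{6}$$

Reserve the first $\lfloor\sqrt n\rfloor$ rows as a pilot, and let $I$ index the others. The base still uses all $n$ rows. For distinct $i,j,l\in I$, set

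$$d_{ijl}=\Big\|\frac1n\sum_{i'\in I\setminus\{i,j,l\}}f(Z_{i'})-c\Big\|_\infty,\qquad \delta_n=A\operatorname*{avg}_{i,j,l}W_n(d_{ijl})\,\kappa_{ijl}.$$

The average runs over ordered triples. Call the design *feasible* if, for all large $n$, we have $0\le\pi+\delta_n\le1$ for every dataset and candidate. This property does not involve $P$.

**Selection.** Choose a continuous $\chi$ with values in $[0,1]$ that equals one on $[0,\zeta/2]$ and zero on $[3\zeta/4,\infty)$. Define the design's value by

$$R(P)=A\,\theta(P)^2\,\chi(\|Pf-c\|_\infty).$$

By Lemma 2, the design saves $A\theta(P)^2\,\mathbb EW_n(d_{ijl})$ labels. Chebyshev's inequality shows that this is at least $R(P)-o(1)$, uniformly in $P$. Moreover, $R$ is a uniformly continuous function of $Pf$. Its value at the pilot empirical law therefore converges to $R(P)$ in $L^1$, again uniformly in $P$.

Enumerate the feasible designs. Let $J_n\to\infty$ so slowly that the first $J_n$ designs give probabilities in $[0,1]$ at size $n$, and both errors above, summed over these designs, tend to zero. Define $\varphi_n=\pi+\delta_n$ using the design with the largest pilot value among them. Use the base when $J_n=0$.

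Each term of $\delta_n$ satisfies the hypotheses of Lemma 2. Thus $\varphi_n$ has zero budget and exact coverage at every $n$. Since the pilot is independent of the rows in $I$,

$$\liminf_n\{\mathbb E\nu(\pi)-\mathbb E\nu(\varphi_n)\}\ \ge\sup_{\text{feasible designs}}R(P). \tag{7}$$

### B.2 Estimates shared by both families

Fix a regular $P$ and a pair with $t_-<t<t_+$ and $\theta(P)>0$. Take any rational $A>0$ with $A\theta(P)\max\{\mu(g),\mu(h)\}<1$. For all small enough rational $\zeta$,

$$F(t_-)\le1-\alpha-5\zeta,\qquad F(t_+)\ge1-\alpha+5\zeta, \tag{8}$$

and

$$A\theta(Q)\,Qg,\ \ A\theta(Q)\,Qh\ \in[0,1-\zeta]\qquad\text{whenever }\|Qf-Pf\|_\infty\le4\zeta. \tag{9}$$

Choose $c$ within $\zeta/2$ of $Pf$, so that $R(P)=A\theta(P)^2$. If each such $A$ can be completed to a feasible design in this way, then (7) gives

$$\liminf_n\{\mathbb E\nu(\pi)-\mathbb E\nu(\varphi_n)\}\ \ge\ \frac{\theta(P)}{\max\{\mu(g),\mu(h)\}}. \tag{10}$$

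To check feasibility, fix an arbitrary dataset with empirical law $P_n$, and put $\Delta=\|P_nf-Pf\|_\infty$. All error terms below are uniform over datasets in the stated range of $\Delta$. For large $n$,

$$|d_{ijl}-\Delta|\le\zeta. \tag{11}$$

Write $\delta_n=ag-bh$, where

$$a=A\operatorname{avg}W_n(d_{ijl})\,e_{ij}\,h(Z_l),\qquad b=A\operatorname{avg}W_n(d_{ijl})\,e_{ij}\,g(Z_l).$$

Both coefficients are at most $AK\max W_n(d_{ijl})$ in absolute value. Monotonicity of $u_s$ gives

$$\pi\ge u_{t_-}\Pr\nolimits_U(q>t_-),\qquad 1-\pi\ge(1-u_{t_+})\Pr\nolimits_U(q\le t_+). \tag{12}$$

**Datasets with $\Delta\le4\zeta$.** By (8) and Chebyshev's inequality, both probabilities in (12) are $1-o(1)$.

Any two values $d_{ijl}$ differ by at most $3/n$. By (6), their weights differ by at most

$$3\sup_d\Phi'(d)e^{-n\Phi(d)}+e^{-n\Phi(\eta)}=o(1).$$

The unweighted averages of $e_{ij}h(Z_l)$ and $e_{ij}g(Z_l)$ equal $\theta(P_n)P_nh+o(1)$ and $\theta(P_n)P_ng+o(1)$. Therefore (9) yields

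$$-o(1)\le a,b\le1-\zeta+o(1). \tag{13}$$

Combining this with (12), we obtain for large $n$

$$a_+g\le(1-\zeta/2)(1-\pi),\qquad b_+h\le(1-\zeta/2)\pi. \tag{14}$$

### B.3 Proof of Theorem 4(a)

**Feasibility.** For a boundary pair, take $\beta=1$ and $\eta=3\zeta$. By (11), the correction vanishes unless $\Delta\le4\zeta$. It also vanishes off $E$. In the remaining case, (12) gives $\pi,1-\pi\ge\xi/2$ for large $n$. Inequality (14) then leaves room of at least $\zeta\xi/4$ in each direction. By (13), this absorbs the negative parts of $a$ and $b$. The design is feasible, so (10) holds.

**Approximation.** Let $f_*$ satisfy the constraints defining $V(P)$, with $\nu(f_*)<\nu(u_t)$. If there is no such function, the claim follows from (1). For $\varepsilon\in(0,1)$, put

$$g_*=(1-\varepsilon)(f_*-u_t)_++\varepsilon u_t(1-u_t),\qquad h_*=(1-\varepsilon)(u_t-f_*)_++\varepsilon u_t(1-u_t).$$

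These functions vanish off the boundary and satisfy $g_*\le1-u_t$ and $h_*\le u_t$. The coverage constraint and regularity give $\mu(g_*)=\mu(h_*)>0$. At $(g_*,h_*)$, the right side of (10) therefore equals

$$\nu(h_*)-\nu(g_*)=(1-\varepsilon)\{\nu(u_t)-\nu(f_*)\}.$$

As $t_-\uparrow t$, $t_+\downarrow t$, and $\xi\downarrow0$, the indicator of $E$ converges pointwise to that of the boundary. On the boundary, approximate $g_*/(1-u_t)$ and $h_*/u_t$ by members of $\mathcal F$. The resulting pairs converge to $(g_*,h_*)$ in $L^1(\nu)$, and hence in $L^1(\mu)$ because $\mu\le\nu$. The right side of (10) is continuous at this limit. Letting $\varepsilon\downarrow0$ and optimizing over $f_*$ proves (a). ∎

### B.4 Proof of Theorem 4(b)

**Parameters.** We have $\mu(g_0)-\mu(u_t\mathbf 1_{L^c})=\gamma$. The argument for (5) also applies to $g_0$, so

$$\gamma\le\mu(g_0)\le\nu(g_0)\le1-\omega\le\log(1/\omega). \tag{15}$$

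In particular, $p\ge\gamma$. The limiting base size is $\nu(\mathbf 1_L)-\nu(g_0)+\mathbb EM$. It therefore suffices to save

$$\mathbb E[M\mathbf 1\{M>r_0\}]-\nu(g_0) \tag{16}$$

labels. By (1), we may assume that this quantity is positive.

Choose a rational $r>r_0$ with $\mathbb E[M\mathbf 1\{M>r\}]>\nu(g_0)$. By (3), there are rationals $\gamma'\in(0,\gamma)$ and $\beta$ such that, with $\eta=\omega^2\gamma'$,

$$\beta\eta>\log(1/\omega),\qquad r\omega^2p>e^\beta .$$

Inequality (15) implies $\beta>1$.

As $t_-\uparrow t$ and $t_+\downarrow t$, the core pair satisfies $g\to g_0$ pointwise and $\nu(h)\to\mathbb E[M\mathbf 1\{M>r\}]$. Also $\mu(h)\le\mu(g_0)-\gamma$. For $t_\pm$ close enough to $t$, we thus have

$$\mu(g)>\max\{\gamma',\mu(h)\},\qquad \nu(h)>\nu(g),\qquad r\omega^2\mu(g)>e^\beta\nu(g). \tag{17}$$

The right side of (10) is then at least $\nu(h)-\nu(g)>0$. This tends to (16) as $t_\pm\to t$ and then $r\downarrow r_0$. Only feasibility remains.

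Shrink $\zeta$ so that

$$3\zeta\le\eta,\qquad \eta+\zeta\le\gamma',\qquad \beta(\eta-3\zeta/2)>\log(1/\omega). \tag{18}$$

By (11), the correction vanishes unless $\Delta\le\eta+\zeta$, which we now assume. Since $\Delta\le\gamma'\le\mu(g)\le\nu(g)$, the appended features give

$$P_ng\ge\omega\mu(g),\qquad P_n\bar g\le(2-\omega)\nu(g)\le\nu(g)/\omega,\qquad P_n\mathbf 1_L\ge1-\alpha+\gamma-\gamma'. \tag{19}$$

**Step 1: the negative parts of $a$ and $b$ are $o(\omega^n)$.** First suppose every triple has $d_{ijl}\le\eta$. For fixed $j,l$, changing $i$ changes $d_{ijl}$ by at most $1/n$. The weights therefore lie in $[w,e^\beta w]$ for some $w>0$. By (5),

$$\sum_iW_n(d_{ijl})\,e_{ij}\ \ge\ w\,h(Z_j)\Big\{r\sum_ig(Z_i)-e^\beta\sum_i\bar g(Z_i)\Big\},$$

where $i$ ranges over $I\setminus\{j,l\}$. By (19), the expression in braces is at least

$$n\{r\omega\mu(g)-e^\beta\nu(g)/\omega\}-O(\sqrt n).$$

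This is positive for large $n$ by (17). Hence $a,b\ge0$.

Otherwise, some triple has $d_{ijl}>\eta$, so every triple has $d_{ijl}\ge\eta-3/n$. Inequalities (6) and (18) then give

$$|a|,|b|\le AK\,e^{3\beta-n\beta(\eta-3\zeta/2)}=o(\omega^n).$$

**Step 2: the threshold moves with sufficient probability.** We claim that, for large $n$,

$$\Pr\nolimits_U(q\le s)\ge\omega^n,\qquad \min\{\Pr\nolimits_U(q>t_-),\ \Pr\nolimits_U(q\le t_+)\}\ge\tfrac12e^{-n(\Delta-4\zeta)_+}\ge\tfrac12\omega^n. \tag{20}$$

By (19), at least $k$ rows lie in $L$. Each has score at most $s$ with probability at least $\omega$, independently. This proves the first inequality.

For $t_+$, the indicators $\mathbf 1\{S(Z_i,U_i)\le t_+\}$ are independent Bernoulli variables with means $v_i=u_{t_+}(Z_i)$. On $L$ we have $v_i\ge\omega$ and $1-v_i\ge g(Z_i)$. Hence

$$V_n:=\sum_iv_i(1-v_i)\ge\omega\,nP_ng\ge n\eta .$$

Put $\rho=n(\Delta-4\zeta)_+\le V_n$, and tilt the means to

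$$v_i'=v_i+(\rho/V_n)\,v_i(1-v_i)\in[0,1].$$

By (8), $\sum_iv_i'\ge n(1-\alpha+\zeta)$. Let $\mathcal E$ be the event that at least $k$ indicators equal one, which is the event $q\le t_+$. Its tilted probability is $1-o(1)$ by Chebyshev's inequality. The likelihood ratio has second moment $\prod_i\{1+(\rho/V_n)^2v_i(1-v_i)\}$. Cauchy–Schwarz therefore gives

$$(1-o(1))^2\le\Pr\nolimits_U(\mathcal E)\,e^{\rho^2/V_n}\le\Pr\nolimits_U(\mathcal E)\,e^{\rho}.$$

For $t_-$, the same variance bound holds. Tilt downward and use the event that fewer than $k$ indicators equal one. The last inequality in (20) follows from $(\Delta-4\zeta)_+\le\eta\le\log(1/\omega)$.

**Step 3: the corrected probabilities lie in $[0,1]$.** The correction equals $ag$ on $L$ and $-bh$ off $L$.

Consider first the positive parts. If $\Delta\le4\zeta$, then (14) applies. If $\Delta>4\zeta$, then (6), (11), and $\beta>1$ give

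$$|a|,|b|\le AK\,e^{-n(\Delta-5\zeta/2)}=o\big(e^{-n(\Delta-4\zeta)}\big).$$

By (12) and (20), we again have $a_+g\le1-\pi$ and $b_+h\le\pi$ for large $n$.

For the negative parts, (12) and (20) give $\pi\ge\omega^{n+1}/2$ on $L$. Off $L$ we have $u_s<\omega$, so

$$1-\pi\ge(1-\omega)\Pr\nolimits_U(q\le s)\ge(1-\omega)\omega^n .$$

By Step 1, the negative parts are eventually smaller than both bounds. The design is feasible, which proves (b). ∎

## C PROOF OF THE ENTROPY BARRIER

Let $\mathcal A(x)$ be the labels of $x$ that lie in $\mathcal A$. For a function $f$ of candidates, define

$$\Lambda(f)=\mathbb E_X\Big[|\mathcal A(X)|^{-1}\sum_{y\in\mathcal A(X)}f(X,y)\Big].$$

Let $P_0$ have the same input marginal as $P$. Given $x$, its label is uniform on all $K$ labels with probability $1-\varepsilon$, and uniform on $\mathcal A(x)$ otherwise. The two laws share $\nu$ and $\Lambda$, and

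$$P_0f=\frac{1-\varepsilon}{K}\,\nu(f)+\varepsilon\Lambda(f). \tag{21}$$

In particular, $F_0:=P_0u_s=(1-\varepsilon)m/K+\varepsilon$. Also,

$$\mathrm{KL}(P\|P_0)\le\log K-H(Y\mid X)-\log(1-\varepsilon).$$

By (4), we can choose $\varepsilon>0$ and $J$ such that $F_0<1-\alpha$ and

$$\mathrm{KL}(P\|P_0)<J<\mathrm{kl}(1-\alpha\,\|\,F_0).$$

Apply (1) at $P_0$. The rule has at least the base's coverage and at most its size, so (21) forces $\mathbb E_0\Lambda(\varphi_n)\ge\mathbb E_0\Lambda(\pi)$. The base includes all of $\mathcal A$ when $q\ge s$. Since $k\ge n(1-\alpha)$, the Chernoff bound gives

$$\mathbb E_0\Lambda(1-\varphi_n)\le\Pr\nolimits_0(q<s)\le e^{-n\,\mathrm{kl}(1-\alpha\|F_0)}.$$

The variable $\Lambda(1-\varphi_n)$ is a function of $D$ with values in $[0,1]$. Changing measure,

$$\mathbb E_P\Lambda(1-\varphi_n)\le P^n\Big\{\frac{dP^n}{dP_0^n}>e^{nJ}\Big\}+e^{nJ}\,\mathbb E_0\Lambda(1-\varphi_n).$$

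The first term tends to zero by the law of large numbers. The second tends to zero by the choice of $J$. Finally, $\nu((1-\varphi_n)\mathbf 1_{\mathcal A})\le K\Lambda(1-\varphi_n)$. ∎

## D SCOPE OF THE GUARANTEES

**What zero budget controls.** The size comparison averages over calibration data, the query, and randomization. It requires i.i.d. rows, while coverage needs only exchangeability. The corrections move coverage between inputs, so they need not preserve the conditional coverage of APS with an exact posterior. Scores with atoms, including top-score-zero variants, are outside our setup.

**Finite-sample and limiting claims.** Coverage and domination hold exactly at every stated calibration size. The savings in Theorem 4 and Table 1 are limits at fixed $K$. That theorem selects from a countable library and supplies no convergence rate or practical implementation.

**Sharpness.** Section 4.3 shows that $V(P)$ can be the exact zero-budget optimum while lying far above the oracle. We do not claim that $r_0$ is optimal. The exact zero-budget optimum for a general law remains open.
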